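# The size of exact semidefinite reformulations for joint attitude and spin-rate estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Saunderson, Parrilo and Willsky showed that a rotation in $SO(d)$ and a spin-rate can be jointly estimated from samples $0,\ldots,T$ by solving a semidefinite program of size $(T+1)2^{d-1}$. We study how small an exact reformulation can be when it is a semidefinite lift, that is, when its feasible region is fixed and the data enter linearly in the objective. No symmetry of the lift is assumed.

For the spinning satellite problem ($d=3$) we reduce the size from $4(T+1)$ to $4\lceil T/2\rceil+4$, and prove that this is the minimum for every even $T$. For the generalized problem, with arbitrary coefficient matrices, the minimum size for $d=3$ is exactly $4(T+1)$. For every $d\ge3$ it is at least $(T+1-d^3/4)2^{d-2}$, and at least $2^{(d-2)/2}$ once $T\ge d-2$. Hence no lift has size polynomial in $d$ and $T$. If the objective may also contain a trigonometric polynomial of degree $T$ in the spin-rate, the minimum size is $(1-o(1))(T+1)2^{d-1}$ as $T/d^3\to\infty$.

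## I. Introduction

Estimating the attitude of a spinning satellite together with its spin-rate is a non-convex problem over $SO(3)\times[0,2\pi)$, posed by Psiaki [1]. Saunderson, Parrilo and Willsky [2], [3] solved it, and a generalization to $SO(d)$, by exact reformulation as a semidefinite program. They wrote the objective as a linear functional on a compact set $S$ and expressed $\operatorname{conv}S$ as a linear image of the feasible region of a linear matrix inequality.

Such a description is a *semidefinite lift*, and its *size* is the order of the matrix inequality. We write $\operatorname{xc}(S)$ for the least size of a lift of $\operatorname{conv}S$. In this paper we bound this quantity from both sides for the two problems described next.

### A. The spinning satellite

Let $G(\theta)\in SO(3)$ be the rotation through $\theta$ about the first coordinate axis. A satellite with initial attitude $R$ and spin-rate $\omega$ has attitude $G(t\omega)R$ at time $t$. In the measurement model of [2, Section III-B], maximum likelihood estimation is the problem

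$$\max_{R\in SO(3),\ \omega\in[0,2\pi)}\ \sum_{t=0}^T\langle C_t,G(t\omega)R\rangle, \tag{1}$$

where the matrices $C_t\in\mathbb R^{3\times3}$ are formed from the measurements. The objective is a linear functional on the set of trajectories

$$\mathcal P_T=\{(R,G(\omega)R,\ldots,G(T\omega)R): R\in SO(3),\ \omega\in[0,2\pi)\}.$$

Theorem 3 of [2] gives $\operatorname{xc}(\mathcal P_T)\le4(T+1)$. Our first result (Theorem 2) is

$$2T+4\le\operatorname{xc}(\mathcal P_T)\le4\lceil T/2\rceil+4.$$

The upper bound follows from an elementary change of the time origin. The lower bound shows that for even $T$ nothing more can be gained.

### B. The generalized problem

The generalized problem of [2] has arbitrary coefficients $A_t,B_t\in\mathbb R^{d\times d}$:

$$\max_{R\in SO(d),\ \omega\in[0,2\pi)}\ \langle A_0,R\rangle+\sum_{t=1}^T\langle A_t\cos(t\omega)+B_t\sin(t\omega),R\rangle. \tag{2}$$

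Put $\nu(\omega)=(1,\cos\omega,\sin\omega,\ldots,\cos T\omega,\sin T\omega)$ and define

$$\mathcal M_{d,T}=\{\nu(\omega)\otimes R\},\qquad \mathcal N_{d,T}=\{(\nu(\omega),\ \nu(\omega)\otimes R)\},$$

where $R$ ranges over $SO(d)$ and $\omega$ over $[0,2\pi)$. Problem (2) is linear optimization over $\mathcal M_{d,T}$. Passing to $\mathcal N_{d,T}$ allows an additional trigonometric polynomial of degree $T$ in the objective. Terms of this kind, of degree one, model direct measurements of the spin-rate in [4, Section 2.2].

The construction of [2] gives lifts of size $(T+1)2^{d-1}$ for both sets. Our main result (Theorem 3 and Corollary 1) is that, for $d\ge3$,

$$\begin{aligned}
(T+1-d^3/4)\,2^{d-1}&\le\operatorname{xc}(\mathcal N_{d,T})\le(T+1)2^{d-1},\\
(T+1-d^3/4)\,2^{d-2}&\le\operatorname{xc}(\mathcal M_{d,T})\le(T+1)2^{d-1}.
\end{aligned}$$

As $T/d^3\to\infty$, this determines the first quantity asymptotically and the second within a factor $2+o(1)$. We also give bounds for shorter records. They are exponential in $d$ once $T\ge d-2$, and superpolynomial in $d$ whenever $T\to\infty$ with $d$.

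The closest earlier lower bounds are those of [4]. They show that $\operatorname{conv}SO(d)$, the case $T=0$, needs exponential size if auxiliary variables are forbidden or the lift is required to be equivariant. We make neither restriction. We are not aware of earlier exponential lower bounds for unrestricted lifts of $\mathcal M_{d,T}$.

Superpolynomial and exponential bounds on unrestricted lifts are known for constraint satisfaction problems [5], [6] and have been announced for the perfect matching polytope [7]. Our proof does not use them. It starts from Scheiderer's idea [8], also used by Fawzi [9], of examining a lift near a point where it is analytic. There the idea shows that certain sets have no lift at all. Here a lift exists, and we use the local analysis to count dimensions.

### C. Notation

We write $\mathcal S^r$ for the real symmetric $r\times r$ matrices and $\mathcal S^r_+$ for the positive semidefinite ones. We use $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, the Frobenius norm $\|X\|_F$, the Euclidean norm $\|v\|$, and $[d]=\{1,\ldots,d\}$. Throughout, $T\ge0$ is an integer.

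### D. Outline

Section II recalls the construction of [2] and two standard facts about lifts. Section III treats the satellite problem, and Section IV proves the lower bounds for general $d$. One linear-algebraic lemma is proved in the appendix.

## II. Semidefinite lifts

Let $S$ be a compact set with at least two points. Formally, a lift of size $r$ is a representation

$$\operatorname{conv}S=\pi(Q),\qquad Q=L\cap\mathcal S^r_+,$$

with $L\subseteq\mathcal S^r$ an affine subspace and $\pi$ an affine map. Several matrix inequalities count as one block diagonal inequality. Taking affine images, or intersecting $\operatorname{conv}S$ with an affine subspace, does not increase the minimum size.

**Theorem 1 ([2, Theorem 2 and Proposition 2]; see [3], [4]):** Let $d\ge2$ and $N=2^{d-1}$. There is a linear map $\mathcal A$ taking the unit-trace matrices in $\mathcal S^N_+$ onto $\operatorname{conv}SO(d)$. Moreover, the convex hull of
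$$\{\nu(\omega)\otimes qq^\top:q\in\mathbb R^N,\ \|q\|=1,\ \omega\in[0,2\pi)\}$$
is described by one affine equation and a linear matrix inequality of size $(T+1)N$.

Applying $(\operatorname{tr},\mathcal A)$ to each block maps this convex hull onto $\operatorname{conv}\mathcal N_{d,T}$, which projects onto $\operatorname{conv}\mathcal M_{d,T}$.

In the other direction, $R_{11}\le1$ on $SO(d)$, with equality exactly when $R=\operatorname{diag}(1,R')$ for some $R'\in SO(d-1)$. So the hyperplane $R_{11}=1$ cuts out a face of $\operatorname{conv}\mathcal M_{d,T}$ that is affinely isomorphic to $\operatorname{conv}\mathcal N_{d-1,T}$. Hence

$$\operatorname{xc}(\mathcal N_{d-1,T})\le\operatorname{xc}(\mathcal M_{d,T})\le\operatorname{xc}(\mathcal N_{d,T})\le(T+1)2^{d-1}. \tag{3}$$

The next lemma is one direction of the factorization theorem of Gouveia, Parrilo and Thomas [10]. The one after it is the chain-of-faces bound (see [11]). We include their short proofs. Both use the fact that, in a convex subset of $\mathcal S^r_+$, the range of an element of maximal rank contains the range of every other element.

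**Lemma 1:** If $f$ is affine and nonnegative on $S$, there is $B\succeq0$ with $f(\pi(Z))=\langle B,Z\rangle$ for all $Z\in Q$.

*Proof:* By restricting to the range of an element of maximal rank, we may assume that $Q$ contains a positive definite matrix. Strong duality gives $B\succeq0$ with $f(\pi(Z))=\langle B,Z\rangle+\min_Sf$ on $Q$.

Take an affine function $\ell$ that is not constant on $S$. Apply this identity to $\ell-\min_S\ell$ and to $\max_S\ell-\ell$, and add the results. This gives $B_1\succeq0$ with $\langle B_1,Z\rangle=1$ on $Q$. Now replace $B$ by $B+(\min_Sf)B_1$. ■

**Lemma 2:** Let $f_1,\ldots,f_n$ be affine. Put $S_0=S$ and $S_j=\{p\in S_{j-1}:f_j(p)=0\}$. If each $f_j$ is nonnegative and not identically zero on $S_{j-1}$, then $\operatorname{xc}(S)\ge n$.

*Proof:* Fix a lift of size $r$. For $0\le j<n$, let $Q_j$ be the subset of $Q$ on which $f_1\circ\pi,\ldots,f_j\circ\pi$ vanish. By induction, $\pi(Q_j)=\operatorname{conv}S_j\ne\emptyset$. Choose $Z_j\in Q_j$ of maximal rank.

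Suppose that $Z_j$ and $Z_{j-1}$ have equal rank, and so equal range. For every $Z\in Q_{j-1}$ and small $\epsilon>0$, the matrix $Z_j+\epsilon(Z_j-Z)$ then lies in $Q_{j-1}$. Evaluating $f_j\circ\pi$ there gives $f_j(\pi(Z))\le0$. Thus $f_j$ vanishes on $S_{j-1}$, a contradiction.

The ranks of $Z_0,\ldots,Z_{n-1}$ therefore strictly decrease. Lemma 1 with $f=1$ shows that $0\notin Q$, so $r\ge n$. ■

## III. The spinning satellite

### A. A smaller reformulation

We take the attitude at the middle of the record as the unknown. Write $G(\theta)=E_0+E_1\cos\theta+E_2\sin\theta$, where

$$E_0=\operatorname{diag}(1,0,0),\qquad E_1=\operatorname{diag}(0,1,1),\qquad E_2=e_3e_2^\top-e_2e_3^\top.$$

Let $m=\lceil T/2\rceil$ and $R'=G(m\omega)R$. For each $\omega$, the map $R\mapsto R'$ is a bijection of $SO(3)$, and

$$G(t\omega)R=\big(E_0+E_1\cos((t-m)\omega)+E_2\sin((t-m)\omega)\big)R'.$$

Since $|t-m|\le m$ for $0\le t\le T$, it follows that

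$$\mathcal P_T\ \text{ is a linear image of }\ \mathcal M_{3,\lceil T/2\rceil}. \tag{4}$$

Explicitly, put $C_{T+1}=0$. Then (1) is the instance of (2) in the variables $(R',\omega)$, with $m$ in place of $T$ and with

$$A_0=E_1C_m+E_0\sum_{t=0}^TC_t,\qquad A_j=E_1(C_{m+j}+C_{m-j}),\qquad B_j=E_2^\top(C_{m+j}-C_{m-j}).$$

The initial attitude is recovered as $R=G(-m\omega)R'$.

### B. The minimum size

**Theorem 2:** For every $T\ge0$,

$$2T+4\le\operatorname{xc}(\mathcal P_T)\le4\lceil T/2\rceil+4\qquad\text{and}\qquad\operatorname{xc}(\mathcal M_{3,T})=4(T+1).$$

*Proof:* The upper bounds follow from (3) and (4). By (4) we also have $\operatorname{xc}(\mathcal M_{3,T})\ge\operatorname{xc}(\mathcal P_{2T})$. It therefore suffices to prove $\operatorname{xc}(\mathcal P_T)\ge2T+4$.

Parameterize $SO(3)$ by unit quaternions $q=\alpha+\beta\mathbf j$ with $\alpha,\beta\in\mathbb C$, letting $R(q)$ act on pure quaternions by $v\mapsto qv\bar q$. Then

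$$G(t\omega)R(q)=R(e^{\mathbf it\omega/2}\alpha+e^{\mathbf it\omega/2}\beta\mathbf j).$$

The nine entries of $R(q)$ and $|q|^2$ are quadratic forms on $\mathbb R^4$. They are linearly independent because $SO(3)$ lies in no affine hyperplane, so they span all quadratic forms. Consequently,

$$(\operatorname{Im}\alpha)^2,\qquad(\operatorname{Im}\beta)^2,\qquad\operatorname{Re}(ce^{\mathbf it\omega}\alpha^2),\qquad\operatorname{Re}(ce^{\mathbf it\omega}\beta^2)$$

are affine functions on $\mathcal P_T$ for all $c\in\mathbb C$ and $0\le t\le T$.

We apply Lemma 2, starting with $f_1=(\operatorname{Im}\alpha)^2$ and $f_2=(\operatorname{Im}\beta)^2$. These are positive at $(\alpha,\beta)=(\mathbf i,0)$ and $(0,\mathbf i)$ respectively.

On $S_2$ both $\alpha$ and $\beta$ are real. Hence $p(\omega)\alpha^2$ and $p(\omega)\beta^2$ are restrictions of affine functions to $S_2$, for every real trigonometric polynomial $p$ of degree at most $T$. Choose distinct $\omega_0,\ldots,\omega_T\in[0,2\pi)$ and put

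$$p_j(\omega)=\prod_{i\ne j}(1-\cos(\omega-\omega_i)).$$

Continue the sequence with $p_0\alpha^2,\ldots,p_T\alpha^2,p_0\beta^2,\ldots,p_T\beta^2$, all of which are nonnegative on $S_2$. At $(\alpha,\beta,\omega)=(1,0,\omega_j)$, the function $p_j\alpha^2$ is positive and all earlier functions vanish. The same holds for $p_j\beta^2$ at $(0,1,\omega_j)$. The sequence has length $2+2(T+1)$. ■

## IV. Lower bounds in every dimension

A chain of faces is limited in length by the dimension of the set, which is $O(d^2(T+1))$. An exponential bound needs a different argument.

**Theorem 3:** Let $d\ge2$, $T\ge0$ and $N=2^{d-1}$. Every semidefinite lift of $\operatorname{conv}\mathcal N_{d,T}$ has size $r$ satisfying

1. $r\ge(T+1-d^3/4)\,N$;
2. $r\ge\frac12(T+1)\,N^{1-d/(T+1)}$;
3. $r^2\ge\sum_{j=0}^T\binom{d-1}{j}$.

Applying the theorem in dimension $d-1$ and using (3) gives the following.

**Corollary 1:** For $d\ge3$,

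$$\operatorname{xc}(\mathcal M_{d,T})\ge\max\left\{\Big(T+1-\frac{d^3}4\Big)2^{d-2},\ \ \Big(\sum_{j=0}^T\binom{d-2}j\Big)^{1/2}\right\}.$$

In particular, $\operatorname{xc}(\mathcal M_{d,T})\ge2^{(d-2)/2}$ for $T\ge d-2$. For $T\ge d^2$, part 2 of Theorem 3 gives $\operatorname{xc}(\mathcal M_{d,T})\ge\frac18(T+1)2^{d-1}$.

We prove Theorem 3 in three steps. First we turn a lift into $T+1$ nested spaces of functions whose dimensions sum to at most $r$. Next we force these spaces to contain long products of diagonal entries of $R$. Finally we count dimensions.

Fix a lift of size $r$. We identify the diagonal rotations with the group

$$D=\{x\in\{-1,1\}^d:x_1\cdots x_d=1\},\qquad|D|=N.$$

Call a function $f(x,s)=p_0(s)+\sum_{i=1}^dx_ip_i(s)$ on $D\times\mathbb R$ *admissible* if the $p_i$ are real polynomials of degree at most $2T$ and

$$p_0(s)\ge\sum_{i=1}^d|p_i(s)|\qquad\text{for all }s\in\mathbb R.$$

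Admissibility is preserved by affine changes of the variable $s$.

### A. From a lift to nested subspaces

Let $E$ be the space of functions $D\to\mathbb R^r$. For a subspace $V\subseteq E$, we regard an $r$-tuple $y\in V^r$ as a function $D\to\mathbb R^{r^2}$.

**Proposition 1:** There are subspaces $E\supseteq V_0\supseteq V_1\supseteq\cdots\supseteq V_T$ with $\sum_{j=0}^T\dim V_j\le r$ such that every admissible $f$ can be written as

$$f(x,s)=\Big\|\sum_{j=0}^Ty_j(x)s^j\Big\|^2\qquad\text{with }y_j\in V_j^r. \tag{5}$$

*Proof:* *An analytic factorization.* Substitute $s=\tan(\omega/2)$. The trigonometric polynomials of degree at most $T$ become the functions $p(s)/(1+s^2)^T$ with $\deg p\le2T$.

For each $x\in D$, semialgebraic choice [12, Chapter 6] gives a semialgebraic map $s\mapsto Z_x(s)\in Q$ such that $\pi(Z_x(s))$ is the point of $\mathcal N_{d,T}$ with parameters $(\operatorname{diag}x,\omega)$. The maps

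$$\Phi_x(s)=(1+s^2)^{T/2}Z_x(s)^{1/2}$$

are also semialgebraic. A semialgebraic function of one variable is real analytic outside a finite set [13, Chapter 8]. So all the $\Phi_x$ are analytic on a common open interval $I$.

Let $W$ be the space of analytic maps $g:I\to E$ of the form $g(s)(x)=\Phi_x(s)b$ with $b\in\mathbb R^r$. Then $\dim W\le r$.

Let $f$ be admissible. Since $|R_{ii}|\le1$ on $SO(d)$, the expression

$$(1+s^2)^{-T}\Big(p_0(s)+\sum_iR_{ii}\,p_i(s)\Big)$$

defines a nonnegative affine function on $\mathcal N_{d,T}$. (At $\omega=\pi$ nonnegativity holds by continuity.) Write the matrix given by Lemma 1 as $B=\sum_{l=1}^rb_lb_l^\top$. We obtain

$$f(x,s)=\sum_{l=1}^r\|g_l(s)(x)\|^2\quad\text{on }D\times I,\qquad g_l\in W. \tag{6}$$

*The subspaces.* Consider the linear maps

$$J_j(s):W\to E^j,\qquad g\mapsto(g(s),g'(s),\ldots,g^{(j-1)}(s)).$$

By analyticity, we can choose $s_0\in I$ at which each of $J_1,\ldots,J_T$ attains its maximal rank. Put $W_0=W$ and $W_j=\ker J_j(s_0)$. For all $j\ge0$ define

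$$V_j=\{g^{(j)}(s_0):g\in W_j\}\cong W_j/W_{j+1}.$$

Analyticity and finite dimension imply $W_j=0$ for large $j$. Hence $\sum_{j\ge0}\dim V_j=\dim W\le r$.

Let $1\le j\le T$ and $g\in W_j$. The rank of $J_j$ is constant near $s_0$, so there is a smooth family $g_\sigma\in\ker J_j(\sigma)$ with $g_{s_0}=g$. Let $\dot g\in W$ be its derivative with respect to $\sigma$ at $s_0$. Differentiating the identities $g_\sigma^{(i)}(\sigma)=0$ gives

$$\dot g^{(i)}(s_0)=-g^{(i+1)}(s_0),\qquad0\le i<j.$$

Thus $\dot g\in W_{j-1}$ and $g^{(j)}(s_0)=-\dot g^{(j-1)}(s_0)\in V_{j-1}$. This proves $V_j\subseteq V_{j-1}$.

*Rescaling.* Choose a basis $(w_a)$ of $W$ with

$$w_a(s)=v_a(s-s_0)^{j_a}+O(|s-s_0|^{j_a+1}),$$

where for each $j$ the vectors $v_a$ with $j_a=j$ form a basis of $V_j$. As $\epsilon\downarrow0$, the maps

$$w_a^\epsilon(\tau)=\epsilon^{-j_a}w_a(s_0+\epsilon\tau)$$

converge uniformly on $[-1,1]$ to the linearly independent maps $v_a\tau^{j_a}$.

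Apply (6) to the admissible function $f(x,(s-s_0)/\epsilon)$. For small $\epsilon$ this gives real coefficients $c_{la}^\epsilon$ with

$$f(x,\tau)=\sum_{l=1}^r\Big\|\sum_ac^\epsilon_{la}\,w_a^\epsilon(\tau)(x)\Big\|^2,\qquad x\in D,\ \tau\in[-1,1].$$

Sum this identity over $x$ and integrate over $\tau$. The left side does not depend on $\epsilon$, and the $L^2$ Gram matrix of the $w_a^\epsilon$ converges to a positive definite matrix. The coefficients are therefore bounded.

Passing to a convergent subsequence gives

$$f(x,\tau)=\Big\|\sum_{j\ge0}y_j(x)\tau^j\Big\|^2,\qquad y_j\in V_j^r.$$

This is an identity of polynomials in $\tau$. The left side has degree at most $2T$, so comparing leading coefficients shows that $y_j=0$ for $j>T$. ■

### B. Forcing products of coordinates

An admissible function is only affine in $x$. Nevertheless, the coefficients in (5) can be forced to have high degree in $x$.

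We use polynomials whose coefficients live on widely separated scales, a classical device going back at least to Hutchinson [14]. For such a polynomial, (5) almost determines the lengths of the $y_j(x)$ and the inner products of consecutive ones. When consecutive vectors are parallel, their signs multiply along the sequence.

**Proposition 2:** Let $0\le k\le T$ and $i_1,\ldots,i_k\in[d]$. There is a function $y$ with $\|y(x)\|=1$ for all $x\in D$ such that

$$y,\quad x_{i_1}y,\quad x_{i_1}x_{i_2}y,\quad\ldots,\quad x_{i_1}\cdots x_{i_k}y\quad\text{all lie in }V_{T-k}^r.$$

*Proof:* For $0<\eta<1$ put $u_j(s)=\eta^{j^2}s^{T-k+j}$ for $0\le j\le k$, and let

$$f_\eta(x,s)=(1+2k\eta)\sum_{j=0}^ku_j(s)^2+2\sum_{j=1}^kx_{i_j}u_{j-1}(s)u_j(s).$$

We first check that $f_\eta$ is admissible. Its degree in $s$ is $2T$. Fix $s\ne0$ and write $\Sigma=\sum_ju_j(s)^2$. The ratios $|u_j/u_{j-1}|=\eta^{2j-1}|s|$ decrease by a factor $\eta^2$ at each step, so at most one of them lies in the open interval $(\eta,1/\eta)$. For that index, $2|u_{j-1}u_j|\le\Sigma$. For every other index, $|u_{j-1}u_j|\le\eta\Sigma$. Hence

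$$2\sum_{j=1}^k|u_{j-1}u_j|\le(1+2k\eta)\Sigma.$$

This extends to $s=0$ by continuity and proves admissibility.

Apply Proposition 1 to $f_\eta$. Since $s^{2(T-k)}$ divides $f_\eta$, the coefficients $y_j$ with $j<T-k$ vanish. After rescaling the remaining ones, and using that the $V_j$ are nested, we have

$$f_\eta(x,s)=\Big\|\sum_{j=0}^kz_j(x)u_j(s)\Big\|^2,\qquad z_j\in V_{T-k+j}^r\subseteq V_{T-k}^r.$$

Put $z_j=0$ outside $0\le j\le k$. Comparing even and odd powers of $s$ gives, at every $x\in D$,

$$\|z_j\|^2+2\sum_{e\ge1}\eta^{2e^2}\langle z_{j-e},z_{j+e}\rangle=1+2k\eta\qquad(0\le j\le k), \tag{7}$$

$$\langle z_{j-1},z_j\rangle+\sum_{e\ge1}\eta^{2e(e+1)}\langle z_{j-1-e},z_{j+e}\rangle=x_{i_j}\qquad(1\le j\le k). \tag{8}$$

Let $\mu=\max_{j,x}\|z_j(x)\|$. Equation (7), at a pair $(j,x)$ attaining the maximum, gives $(1-2k\eta^2)\mu^2\le1+2k\eta$. So the $z_j$ stay bounded as $\eta\downarrow0$, and a subsequence converges in the finite-dimensional space $V_{T-k}^r$.

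In the limit, (7) and (8) read

$$\|z_j(x)\|=1,\qquad\langle z_{j-1}(x),z_j(x)\rangle=x_{i_j}\in\{-1,1\}.$$

Equality in the Cauchy–Schwarz inequality gives $z_j=x_{i_j}z_{j-1}$. Take $y=z_0$. ■

### C. Counting dimensions

The characters of $D$ are the functions $\chi_A(x)=\prod_{i\in A}x_i$. Those with $A\subseteq[d-1]$ are distinct and form a basis of $\mathbb R^D$. Since $\chi_A=\chi_{[d]\setminus A}$ on $D$, every character is a product of at most $\lfloor d/2\rfloor$ coordinates.

A subset of a group of order $N$ that contains a translate of every $(m+1)$-tuple has at least $N^{m/(m+1)}$ elements. This is the counting bound for the universal sets studied by Alon, Bukh and Sudakov [15]. We need an analogue for subspaces.

**Lemma 3:** Let $U\subseteq\mathbb R^D$ be a subspace and let $m\ge0$. Suppose that for all characters $\chi_1,\ldots,\chi_m$ there is a nowhere-zero function $h$ with $h,\chi_1h,\ldots,\chi_mh\in U$. Then $\dim U\ge N^{m/(m+1)}$.

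*Proof:* See the appendix. ■

*Proof of Theorem 3:* Put $n_k=\dim V_{T-k}$ for $0\le k\le T$, so that $r\ge\sum_kn_k$.

*Part 3.* Let $A\subseteq[d-1]$ with $|A|\le T$. Apply Proposition 2 with $k=T$ to a sequence that begins with the elements of $A$. Then $y$ and $\chi_Ay$ lie in $V_0^r$, and

$$\chi_A(x)=\langle y(x),\chi_A(x)y(x)\rangle.$$

So $\chi_A$ lies in the span of the $n_T^2$ functions $x\mapsto\langle v(x),v'(x)\rangle$, where $v,v'$ run over a basis of $V_0$. The $\chi_A$ are linearly independent and $n_T\le r$, which proves part 3.

*Reduction to scalar functions.* Fix $k$. For each sequence $w=(i_1,\ldots,i_k)$, take a generic linear combination of the $r$ components of the function $y$ in Proposition 2. This gives a nowhere-zero $v_w\in V_{T-k}$ with $x_{i_1}\cdots x_{i_j}v_w\in V_{T-k}$ for all $j\le k$.

There are finitely many pairs $(w,x)$, so some linear functional $\ell$ on $\mathbb R^r$ is nonzero on every $v_w(x)$. Put

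$$U=\{\ell\circ v:v\in V_{T-k}\}\subseteq\mathbb R^D.$$

Then $\dim U\le n_k$. For every $w$, the space $U$ contains the nowhere-zero function $h=\ell\circ v_w$ together with all the products $x_{i_1}\cdots x_{i_j}h$.

*Two bounds on $n_k$.* If $k\ge N-1$, choose $w$ so that its partial products run through all $N$ characters. A Gray code on the subsets of $[d-1]$ does this. Then $U=\mathbb R^D$, and so

$$n_k\ge N\qquad(k\ge N-1). \tag{9}$$

For general $k$, put $\rho=\lfloor d/2\rfloor$ and $m=\lfloor k/\rho\rfloor$. Given characters $\chi_1,\ldots,\chi_m$, write each of $\chi_1,\chi_1\chi_2,\ldots,\chi_{m-1}\chi_m$ as a product of at most $\rho$ coordinates. Concatenate these products and pad the result to length $k$. Every $\chi_i$ is then a partial product, so Lemma 3 applies to $U$. Since $m+1\ge(k+1)/\rho$, we obtain

$$n_k\ge N^{1-d/(2k+2)}\qquad(0\le k\le T). \tag{10}$$

*Part 2.* At least $(T+1)/2$ of the indices $k$ satisfy $2k+2\ge T+1$. Sum (10) over these indices.

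*Part 1.* By (10) and $e^{-a}\ge1-a$,

$$n_k\ge N\Big(1-\frac{d\ln N}{2(k+1)}\Big).$$

Use this for $k\le N-2$, and use (9) for larger $k$. Then

$$\frac rN\ge T+1-\frac{d\ln N}2\sum_{j=1}^{N-1}\frac1j\ge T+1-\frac d2\,\ln N\,(1+\ln N).$$

Here $\ln N=(d-1)\ln2$ and $1+\ln N\le(d+1)\ln2$. The subtracted term is therefore at most $\frac12(\ln2)^2d^3<d^3/4$. ■

The proof uses only two properties of $SO(d)$: it contains the diagonal rotations, and its diagonal entries lie in $[-1,1]$. Theorem 3 therefore also holds when $SO(d)$ is replaced by $O(d)$, or by the cube of diagonal matrices with entries in $[-1,1]$.

The convex hulls of both these sets have lifts of size $2d$, and the convex hull of the curve $\nu$ has a lift of size $T+1$. For $T\ge d-1$, coupling either set to $\nu$ nevertheless requires size at least $2^{(d-1)/2}$. The exponential cost is thus present even without the determinant constraint.

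## V. Conclusion

For the spinning satellite, the reformulation of [2] can be reduced to size $4\lceil T/2\rceil+4$, which is the minimum when $T$ is even. For the generalized problem, the size $(T+1)2^{d-1}$ is the minimum when $d=3$, and is within a factor $8$ of the minimum for all $d\ge3$ and $T\ge d^2$. For $\mathcal N_{d,T}$ it is asymptotically the minimum as $T/d^3\to\infty$.

We have not determined $\operatorname{xc}(\mathcal P_T)$ for odd $T$, where our bounds differ by two. Nor have we removed the asymptotic factor of two for $\mathcal M_{d,T}$ with $d\ge4$. For fixed $T$, our lower bounds are only polynomial in $d$. All the lower bounds concern exact lifts, and do not apply to approximations or to programs whose constraints depend on the data.

## References

[1] M. L. Psiaki, "Generalized Wahba problems for spinning spacecraft attitude and rate determination," *J. Astronautical Sciences*, vol. 57, pp. 73–92, 2009.

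[2] J. Saunderson, P. A. Parrilo, and A. S. Willsky, "Semidefinite relaxations for optimization problems over rotation matrices," in *Proc. IEEE Conf. Decision and Control*, 2014.

[3] J. Saunderson, P. A. Parrilo, and A. S. Willsky, "A convex solution to Psiaki's first joint attitude and spin-rate estimation problem," 2014, arXiv:1410.2841.

[4] J. Saunderson, P. A. Parrilo, and A. S. Willsky, "Semidefinite descriptions of the convex hull of rotation matrices," 2014, arXiv:1403.4914.

[5] J. R. Lee, P. Raghavendra, and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations," in *Proc. STOC*, 2015.

[6] P. K. Kothari and A. D. Lin, "Exponential lower bounds on semidefinite programming relaxations for CSPs," 2026, arXiv:2612.02300.

[7] OpenAI, "Exponential PSD rank of positively shifted matching matrices," preprint, 2026, github.com/openai/math.

[8] C. Scheiderer, "Spectrahedral shadows," *SIAM J. Appl. Algebra Geom.*, vol. 2, 2018.

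[9] H. Fawzi, "The set of separable states has no finite semidefinite representation except in dimension $3\times2$," *Comm. Math. Phys.*, vol. 386, 2021.

[10] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, vol. 38, 2013.

[11] H. Fawzi, J. Gouveia, P. A. Parrilo, J. Saunderson, and R. R. Thomas, "Lifting for simplicity: Concise descriptions of convex sets," *SIAM Rev.*, vol. 64, no. 4, 2022.

[12] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[13] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[14] J. I. Hutchinson, "On a remarkable class of entire functions," *Trans. Amer. Math. Soc.*, vol. 25, 1923.

[15] N. Alon, B. Bukh, and B. Sudakov, "Discrete Kakeya-type problems and small bases," *Israel J. Math.*, vol. 174, 2009.

[16] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, 1998.

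[17] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. System Sci.*, vol. 65, 2002.

## Appendix

### A. Proof of Lemma 3

We first restrict and rescale $U$ so that its orthogonal projector has a small diagonal. This is the scaling argument of Barthe [16] and Forster [17]. We then multiply random conjugates of that projector.

Let $n=\dim U$. For $Y\subseteq D$, let $\operatorname{rk}Y$ be the dimension of the restriction $U|_Y$. Choose a nonempty $Y$ minimizing $\delta=\operatorname{rk}Y/|Y|$, and put $\kappa=\operatorname{rk}Y$. Then $\delta\le n/N$ and $\kappa\le n$. Also $\kappa\ge1$, because $U$ contains a nowhere-zero function.

Let $b_x^\top$, for $x\in Y$, be the rows of a matrix whose $\kappa$ columns form a basis of $U|_Y$. For $t\in\mathbb R^Y$ define

$$F(t)=\ln\det\Big(\sum_{x\in Y}e^{t_x}b_xb_x^\top\Big)-\delta\sum_{x\in Y}t_x.$$

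We claim that $F$ is bounded below. Number the elements of $Y$ so that $t_1\ge\cdots\ge t_{|Y|}$, and let $Y_i$ consist of the first $i$ elements. Select a basis from the rows greedily in this order, and let $\mathcal B$ be its index set. Then $|\mathcal B\cap Y_i|=\operatorname{rk}Y_i\ge\delta i$, with equality for $i=|Y|$. Summation by parts gives

$$\sum_{x\in\mathcal B}t_x-\delta\sum_{x\in Y}t_x=\sum_{i<|Y|}(t_i-t_{i+1})(\operatorname{rk}Y_i-\delta i)\ge0.$$

By the Cauchy–Binet formula, the determinant in $F$ is at least $c\exp(\sum_{x\in\mathcal B}t_x)$, where $c>0$ is the least nonzero squared maximal minor of the matrix with rows $b_x^\top$. Thus $F\ge\ln c$.

For $\epsilon>0$, the function $F(t)+\epsilon\sqrt{1+\|t\|^2}$ therefore attains its minimum. At a minimizer, $\|\nabla F(t)\|\le\epsilon$. Fix such a $t$, put $\Lambda=\operatorname{diag}(e^{t_x/2})$, and let $P$ be the orthogonal projector onto $\Lambda(U|_Y)$. Direct differentiation gives $\partial F/\partial t_x=P_{xx}-\delta$. Hence

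$$P_{xx}\le\delta+\epsilon\qquad(x\in Y).$$

For a character $\chi$, let $P_\chi$ be the orthogonal projector with entries $\chi(x)P_{xx'}\chi(x')$. If $\chi$ is uniformly random, orthogonality of characters shows that $\mathbb EP_\chi$ is the diagonal part of $P$. For every matrix $M$ with rows indexed by $Y$, it follows that

$$\mathbb E\|P_\chi M\|_F^2=\operatorname{tr}\big(M^\top(\mathbb EP_\chi)M\big)\le(\delta+\epsilon)\|M\|_F^2.$$

Taking $\chi_1,\ldots,\chi_m$ independent and uniform, we obtain

$$\mathbb E\|P_{\chi_m}\cdots P_{\chi_1}P\|_F^2\le(\delta+\epsilon)^m\kappa.$$

On the other hand, for every choice of characters the hypothesis supplies a nowhere-zero $h$ with $h,\chi_1h,\ldots,\chi_mh\in U$. The nonzero vector $\Lambda(h|_Y)$ is fixed by $P$ and by each $P_{\chi_i}$. The norm inside the expectation is therefore always at least one.

Letting $\epsilon\downarrow0$ gives $1\le\delta^m\kappa\le n^{m+1}/N^m$, as required. ■
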